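# Generalization of Boosting for Time Series through a Coupling up to Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization bound for BlockBoost of Alagbe, Bamogo and Beaulac treats $T$ observations of a stationary β-mixing sequence as $K=T/a$ independent ones, at the price of an extra failure probability $K\beta(a)$. In general, this forces the block size $a$ to grow with $T$. We prove a bound for arbitrary sequences and bounded loss classes in which that price is replaced by an additive coefficient that does not depend on the class. For stationary sequences, the mean of the coefficient is at most $\beta(a)$. It tends to zero for *fixed* $a$, without mixing, if the sequence sampled every $a$ steps is ergodic and has conditional densities. For causal locally stationary linear processes, under moment and density conditions, it is $O(T^{-1/2})$ already for $a=1$. The i.i.d. Rademacher term then applies with the full sample size and its usual constant. Non-degenerate two-sided filters with smooth innovations are covered with a fixed $a$ and an exponent arbitrarily close to $1/2$. The proof uses soft local times to couple the unordered sample with an i.i.d. sample.

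## 1 Introduction

Financial forecasting models are trained on a single history, and consecutive observations are dependent. A learning guarantee must therefore say how much of this history can be counted. The classical answer is to cut it into blocks and compare distant blocks with independent copies [3, 21]. Mohri and Rostamizadeh [17] obtained Rademacher bounds in this way, and Alagbe, Bamogo and Beaulac [2] use blocks both to design BlockBoost and to analyze it. The recent margin bound of Habib and Shihab [10] follows the same route. Under geometric mixing with time constant $\tau$, it multiplies the i.i.d. complexity term by about $\sqrt{\tau\log T}$.

Several lines of work reduce this loss. Under entropy or norm-comparison conditions on the class, the block size can be removed from the leading term, where a long-run variance factor remains [8, 22, 5]. Other results concern Dobrushin's condition [6, 23], or bracketing entropy under functional dependence [18]. Adams and Nobel [1] proved uniform convergence for VC classes under ergodic sampling, without a rate. Sequential complexities allow arbitrary dependence [16], but can be far larger than their i.i.d. counterparts.

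Can a time series have the *same* complexity term as an i.i.d. sample, for every class at once? We show that it often does. An empirical risk ignores the order of the observations, so it suffices to couple the unordered sample with an i.i.d. one. Berbee's coupling pays the average distance between the predictive laws and the marginal law. Ours pays the distance between a randomly weighted *average* of the predictive laws and the marginal law, which allows cancellation over time.

The underlying Poisson construction is the soft local time method of Popov and Teixeira [19]. The closest earlier result is that of de Bernardini, Gallesco and Popov [7]. They used this method to compare, in total variation, the occupation measures of an i.i.d. sequence and of a Markov chain with a regular transition density close to one. Haghtalab, Roughgarden and Shetty [11] embed a sequence with bounded conditional densities in a much larger i.i.d. sample. Han and Niles-Weed [12] study the approximate independence of shuffled independent observations. Our contribution is a count of the unmatched points for arbitrary sequences, the generalization bounds that follow, and their evaluation on time series models.

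Section 3 contains the main result, Theorem 3.3. Section 4 treats the locally stationary model of [2]. The proofs are in Appendix A.

## 2 Background and Preliminaries

### 2.1 Boosting algorithms

Examples $Z_t=(X_t,Y_t)$ take values in a standard Borel space $\mathcal Z$, with $Y_t\in\{-1,1\}$. Let $H$ be a class of $\pm1$-valued hypotheses. A *vote* is a function $F\in\operatorname{conv}(H)$. After $M$ rounds, BlockBoost returns a member of $H_M$, the class of signs of votes with at most $M$ terms. This is the only property of the algorithm that our bounds use.

For a probability measure $\mu$ on $\mathcal Z$, put

$$R(F)=\mu\{yF(x)\le0\},\qquad \hat R_\theta(F)=\frac1T\sum_{t=1}^T\mathbb 1\{Y_tF(X_t)\le\theta\}.$$

### 2.2 Time series and learning theory

For a signed measure $\nu$, let $\|\nu\|_1=|\nu|(\mathcal Z)$ and $\|\nu\|=\frac12\|\nu\|_1$. For a stationary sequence, $\beta(n)$ is the expected $\|\cdot\|$-distance between the law of $(Z_t)_{t\ge n}$ given $(Z_t)_{t\le0}$ and its unconditional law.

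Let $\mathcal L$ be a class of measurable functions from $\mathcal Z$ to $[0,1]$. We assume as usual that suprema over our classes are measurable. The uniform generalization gap is

$$\Phi_T=\sup_{\ell\in\mathcal L}\Big(\int\ell\,d\mu-\frac1T\sum_{t=1}^T\ell(Z_t)\Big).$$

Let $E_K$ be the expectation of this gap for an i.i.d. sample $Z_1^*,\dots,Z_K^*$ from $\mu$. With independent uniform signs $\sigma_k$, symmetrization [4] gives

$$E_K\le2\Re_K(\mathcal L,\mu),\qquad \Re_K(\mathcal L,\mu)=\mathbb E\sup_{\ell\in\mathcal L}\frac1K\sum_{k=1}^K\sigma_k\ell(Z_k^*).$$

### 2.3 Limitations of the block bound and motivations

Let $T=aK$. For a stationary β-mixing sequence, [2, Theorem 3.5] asserts that the output $f_M$ of BlockBoost with block size $a$ satisfies

$$|\hat R_0(f_M)-R(f_M)|\le2\Re_K(H,\mu)+\sqrt{\frac{\log(2/\delta)}{2K}}\tag{2.1}$$

with probability at least $1-\delta-K\beta(a)$.

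This statement needs a correction. Its proof bounds the complexity of signs of votes by the complexity of the votes, which is not valid. For a counterexample, take i.i.d. uniform inputs on $[0,1]$, independent uniform labels, the class of signed thresholds, and $a=1$. BlockBoost is then AdaBoost. Every labeling of distinct points is realized with positive margin by some vote, so the training error eventually vanishes. The risk remains $1/2$, while the right side of (2.1) tends to zero with $T$.

One must therefore use a margin, or replace $H$ by $H_M$. We treat both forms. Our main concern is the term $K\beta(a)$, which is useless for a fixed $a$ with $\beta(a)>0$ once $T$ is large.

## 3 Generalization for Time Series

### 3.1 Coupling up to order

**Definition 3.1** (Averaged dependence coefficient). Let $Z_1,\dots,Z_K$ be adapted to a filtration $(\mathcal F_k)_{k=0}^K$, and let $Q_k$ be the law of $Z_k$ given $\mathcal F_{k-1}$. Let $\mu$ be any probability measure on $\mathcal Z$. Take i.i.d. standard exponential variables $\xi_k$, independent of $\mathcal F_K$, and put

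$$\Delta=\Big\|\frac1K\sum_{k=1}^K\xi_k(Q_k-\mu)\Big\|,\qquad\hat\rho=\mathbb E_\xi\Delta,\qquad\rho=\mathbb E\Delta .$$

A sample of length $T=aK$ splits into the $a$ subsequences $(Z_i,Z_{i+a},\dots)$, $1\le i\le a$. Each may be given its own filtration. We write $\hat\rho_a$ and $\rho_a$ for the averages of their coefficients.

Given a second sequence $(Z_i^*)$ and $n\le K$, let $N_n$ be the least number of points that must be removed from $Z_1^*,\dots,Z_n^*$ to leave a sub-multiset of $Z_1,\dots,Z_K$.

**Theorem 3.2** (Coupling up to order). *In the setting of Definition 3.1, an extension of the probability space carries an i.i.d. sequence $(Z_i^*)$ with law $\mu$ such that, for all $x>0$,*

$$\mathbb EN_K\le K\rho+\sqrt K,\qquad\mathbb P\big(N_K>K\Delta+5\sqrt{Kx}\big)\le3e^{-x}.$$

*Proof.* We realize both samples within one Poisson process. See Appendix A.1. □

### 3.2 Generalization

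**Theorem 3.3** (Generalization bound). *Let $Z_1,\dots,Z_T$ be any random sequence with $T=aK$. Let $\mu$ be any probability measure and $\mathcal L$ any class of $[0,1]$-valued losses. With probability at least $1-\delta$,*

$$\Phi_T\le2\Re_K(\mathcal L,\mu)+\hat\rho_a+9\sqrt{\frac{\log(4/\delta)}K}.\tag{3.1}$$

*The first term may be replaced by $E_K$. For $a=1$, the comparison with independent data is two-sided:*

$$|\mathbb E\Phi_T-E_T|\le\rho_1+T^{-1/2}.\tag{3.2}$$

*Proof.* See Appendix A.2. □

**Corollary 3.4** (Boosting). *Fix $\theta>0$ and $M\ge1$. In the setting of Theorem 3.3, each of the following holds with probability at least $1-\delta$:*

$$R(F)\le\hat R_\theta(F)+\frac2\theta\Re_K(H,\mu)+\hat\rho_a+9\sqrt{\frac{\log(4/\delta)}K}\quad\text{for all votes }F,$$

$$|\hat R_0(f)-R(f)|\le\Re_K(H_M,\mu)+\hat\rho_a+9\sqrt{\frac{\log(8/\delta)}K}\quad\text{for all }f\in H_M.$$

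*Proof.* For the first bound, use the losses $\min\{1,(1-yF(x)/\theta)_+\}$. Their complexity is at most $\Re_K(H,\mu)/\theta$ by contraction, as in [15]. For the second, apply (3.1) to the two classes $\{(1\pm yf(x))/2\}$, each of complexity $\Re_K(H_M,\mu)/2$. □

Here $a$ belongs to the analysis only. It need not equal the block size used in training.

### 3.3 Analysis of the coefficient

For the rest of Section 3, $(Z_t)_{t\in\mathbb Z}$ is stationary with marginal $\mu$, and each subsequence carries the filtration generated by its own infinite past. Let $g$ be the density of the $\mu$-absolutely continuous part of $\operatorname{Law}(Z_a\mid Z_0,Z_{-a},\dots)$. For $1\le L\le\infty$, put

$$e_L=1-\mathbb E\int\min(g,L)\,d\mu .$$

Thus $e_\infty$ is the expected singular mass of the predictive law. Let $\chi_m^2$ be the expected $\chi^2$-divergence of $\operatorname{Law}(Z_{ma}\mid Z_0,Z_{-a},\dots)$ from $\mu$, and put $\Gamma=\chi_1\sum_{m\ge1}\chi_m$.

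**Proposition 3.5.** *For a stationary sequence and any $a\ge1$:*

1. *$\rho_a\le\beta(a)$.*
2. *$\rho_a^2\le2e_L+\frac{2L}K\sum_{m=1}^K\beta(ma)$ for every finite $L\ge1$.*
3. *If $(Z_{ka})_k$ is ergodic, then $\rho_a\to e_\infty$ as $K\to\infty$.*
4. *$\rho_a\le\sqrt{\Gamma/(2K)}$.*

*Proof.* See Appendix A.3. □

By part 1, $\hat\rho_a\le K^{-1/2}$ outside an event of probability $\sqrt K\beta(a)$. Corollary 3.4 therefore contains both corrected forms of (2.1), up to the constant in the confidence term, with $\sqrt K\beta(a)$ in place of $K\beta(a)$. This much could also be obtained from Berbee's coupling.

The other parts allow $a$ to stay fixed. If $g$ is a probability density bounded by $L$ and the mixing coefficients are summable, part 2 gives $\rho_a=O(K^{-1/2})$, even for $a=1$.

Part 3 needs no mixing. If the predictive laws have densities with respect to a fixed σ-finite measure, then $e_\infty=0$, because they almost surely give no mass to the set where the marginal density vanishes. For instance, let each example be a function of $q$ consecutive returns of a strictly stationary causal GARCH process whose innovations have a density. Then $\rho_q\to0$.

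### 3.4 Fast rates and sharpness

An error of order $K^{-1/2}$ would hide the faster rates enjoyed by votes with large margins. It can be avoided by asking for a smaller i.i.d. sample.

**Proposition 3.6** (Fast rates). *Suppose the sequence is stationary and $\Gamma<\infty$. On each subsequence, the coupling of Theorem 3.2 satisfies*

$$\mathbb EN_n\le\frac{K(1+\Gamma)}{K-n}\qquad(n<K).$$

*Let $n=\lfloor K/2\rfloor\ge1$. Suppose that, for an i.i.d. sample of size $n$, all votes satisfy $R(F)\le c\hat R_\theta(F)+\epsilon$ with probability at least $1-\delta$. Then, for the time series, with probability at least $1-2\delta$ all votes satisfy*

$$R(F)\le\frac{cT}n\hat R_\theta(F)+\epsilon+\frac{2c(1+\Gamma)}{n\delta}.$$

*Proof.* See Appendix A.3. □

Thus the series contains an i.i.d. sample of size $\lfloor K/2\rfloor$, apart from a number of points whose mean stays bounded. For base classes of VC dimension $d$, suitable i.i.d. bounds hold with $\epsilon$ of order $(d/\theta^2+\log(1/\delta))/n$, up to logarithmic factors [13].

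**Proposition 3.7** (Sharpness).

1. *If $(Z_{ka})_k$ is a stationary Markov chain, then every coupling of it with an i.i.d. $\mu$-sample has $\mathbb EN_K\ge e_\infty(K-1)/2$.*
2. *For every $\Gamma_0>0$, there are a stationary two-state chain with $a=1$ and $\Gamma=\Gamma_0$, and a class of two losses, such that*

$$\lim_{T\to\infty}\sqrt T\,(\mathbb E\Phi_T-E_T)\ge\sqrt{\Gamma/\pi}-1/\sqrt{2\pi}.$$

*Proof.* See Appendix A.3. □

For ergodic Markov chains, the limiting fraction of unmatched points in Theorem 3.2 is therefore optimal within a factor of two. Also, the order $\sqrt{\Gamma/T}$ of the additive term cannot be improved for large $\Gamma$.

## 4 Extension to Locally Stationary Sequences

The approximation in [2, Theorem 4.1] holds in $L^2$, and is used there for Lipschitz losses. The loss of a stump or a tree is discontinuous in the data. Our coupling matches points exactly, so it covers these losses too.

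Consider the linear model

$$V_t=m_t+\sum_{j\in\mathbb Z}A_t(j)\varepsilon_{t-j}\in\mathbb R^q,\qquad Z_t=\varphi(V_t),\qquad1\le t\le T.$$

The innovations are independent vectors in $\mathbb R^{q'}$, and $\varphi$ is any measurable map. The coefficients and the innovation laws may depend on $T$. We take $\mu=\frac1T\sum_t\operatorname{Law}(Z_t)$. Fix $B\ge1$ and a summable nonnegative sequence $(b_j)$, and consider the following conditions.

- **(L1)** $|m_t|\le B$ and $\|A_t(j)\|_{\rm op}\le b_j$.
- **(L2)** The laws of $V_t$ and $V_{t+1}$ are within $B/T$ in the Wasserstein distance $W_2$.
- **(L3)** $\mathbb E|\varepsilon_s|^{q+3}\le B$.

Conditions (A1)–(A5) of [2] imply (L1), and they imply (L2) by [2, Corollary 4.2]. Condition (L3) and the hypotheses stated in the theorem are additional. Write

$$\|\psi\|_w^2=\int_{\mathbb R^q}|\psi(v)|^2(1+|v|)^{q+1}dv .$$

Derivatives are understood in the weak sense.

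**Theorem 4.1** (Linear processes). *The following bounds hold for suitable filtrations, with constants $C$ depending only on $B$, $(b_j)$, $q$, $q'$ and $r$.*

**(i) Causal filters.** *Assume (L1), (L3) and $A_t(j)=0$ for $j<0$. Suppose $A_t(0)\varepsilon_t$ has a density $\psi_t$ with $\|\psi_t\|_w+\|\nabla\psi_t\|_w\le B$. Then $\rho_1\le C/\sqrt T$. If also $\mathbb Ee^{|\varepsilon_s|/B}\le2$, then for each class $\mathcal L$, with probability at least $1-\delta$,*

$$\Phi_T\le2\Re_T(\mathcal L,\mu)+C\sqrt{\frac{\log(2/\delta)}T}.\tag{4.1}$$

**(ii) Two-sided filters.** *Assume (L1)–(L3) and $\sum_jA_t(j)A_t(j)^\top\succeq I/B$. Suppose each innovation has a density whose partial derivatives up to order $r\ge1$ have $L^1$ norm at most $B$. Then there is an integer $a$, depending only on $B$ and $(b_j)$, such that for all multiples $T$ of $a$,*

$$\rho_a\le C\,T^{-r/(2r+q+2)}.$$

*Proof.* See Appendix A.4. □

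**Remark 4.2.** Both parts include processes that are not β-mixing. For (i), take Gaussian innovations and the filter with generating function $(1-z)^{9/2}$, which gives a process that is not strongly mixing [9]. For (ii), take Gaussian innovations and a nonzero filter whose Fourier transform is smooth and vanishes on an arc. By the Kolmogorov–Szegő theorem the past determines the future, so $\beta(n)=1$ for every $n$. Part (ii) nevertheless applies for every $r$.

**Remark 4.3.** The density assumptions cannot simply be dropped. The recursion $V_t=(V_{t-1}+\varepsilon_t)/2$, driven by fair bits, satisfies (L1)–(L3). Its marginal is uniform and its transition laws have finite support, so $e_\infty=1$ for every $a$. Proposition 3.7 then rules out a coupling with $o(K)$ unmatched points.

## 5 Conclusion

Coupling the unordered sample replaces the failure probability $K\beta(a)$ by an additive coefficient that can vanish while $a$ stays fixed. For the causal models of Theorem 4.1(i), dependence changes the expected generalization gap of every $[0,1]$-valued class by only $O(T^{-1/2})$.

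Some limitations remain. The coefficient involves predictive laws, so a model is needed to evaluate it. Singular predictive mass does not average out, and the constants in Section 4 may grow quickly with $q$. We do not know whether the exponent $1/2$ is attainable under the assumptions of Theorem 4.1(ii).

## A Proofs of main results

### A.1 The coupling

Write the Lebesgue decomposition

$$Q_k=g_k\mu+Q_k(\,\cdot\cap D_k),\qquad\mu(D_k)=0.$$

Since $\mathcal Z$ is standard Borel, $g_k(z)$ and $\mathbb 1_{D_k}(z)$ can be chosen finite and jointly measurable with respect to $\mathcal F_{k-1}$ and $z$ [14, Chapter 1].

Put $G_0=0$ and $G_k=\sum_{j\le k}\xi_jg_j$. Give observation $k$ the *height* $\eta_k=G_k(Z_k)$ if $Z_k\notin D_k$, and $\eta_k=\infty$ otherwise. Take an independent Poisson process on $\mathcal Z\times[0,\infty)$ with intensity $\mu\otimes dv$, and call its points $(z,v)$ with $v>G_K(z)$ *auxiliary*. Let $\Pi$ consist of the auxiliary points and the points $(Z_k,\eta_k)$ of finite height.

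The next lemma is the soft local time construction [19], run from the data to the Poisson process and allowing singular parts.

**Lemma A.1.** *$\Pi$ is a Poisson process with intensity $\mu\otimes dv$.*

*Proof.* Let $u:\mathcal Z\times[0,\infty]\to[0,1]$ be measurable and vanish above some finite height. Define

$$I_k=\int\!\!\int_0^{G_k(z)}u(z,v)\,dv\,\mu(dz),\qquad M_k=e^{I_k}\prod_{j\le k}\big(1-u(Z_j,\eta_j)\big).$$

Condition on $\mathcal F_{k-1}$ and $\xi_1,\dots,\xi_{k-1}$. Then $Z_k$ has law $Q_k$ and is independent of $\xi_k$. Put

$$\omega(x)=\int u\big(z,G_{k-1}(z)+xg_k(z)\big)\,g_k(z)\,\mu(dz),\qquad\Omega(x)=\int_0^x\omega(y)\,dy .$$

Given $\xi_k=x$, the mean of $u(Z_k,\eta_k)$ is $\omega(x)$. By a change of variables, $I_k-I_{k-1}=\Omega(x)$. In particular, $\Omega$ is bounded. The conditional mean of $M_k$ is therefore

$$M_{k-1}\int_0^\infty(1-\omega(x))\,e^{\Omega(x)-x}\,dx=M_{k-1}.$$

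Hence $\mathbb EM_K=1$.

Let $I=\int u\,d(\mu\otimes dv)$. Given $\mathcal F_K$ and $\xi$, the product of $1-u$ over the auxiliary points has mean $e^{-(I-I_K)}$. Thus

$$\mathbb E\prod_{p\in\Pi}(1-u(p))=e^{-I}\,\mathbb EM_K=e^{-I}.$$

This generating functional characterizes the Poisson process. □

*Proof of Theorem 3.2.* List the points of $\Pi$ by increasing height. Their first coordinates $Z_1^*,Z_2^*,\dots$ are i.i.d. with law $\mu$.

For $v\ge0$, let $P(v)$ count all points of $\Pi$ of height at most $v$, and let $J(v)$ count the auxiliary ones among them. Then $P(v)$ is Poisson with mean $v$. Given $\mathcal F_K$ and $\xi$, the variable $J(v)$ is Poisson with mean

$$\Lambda(v)=\int(v-G_K)_+\,d\mu\le v.$$

Among the $n$ lowest points, at most $(n-P(v))_+$ lie above height $v$. The points that are not auxiliary correspond to distinct observation indices. Consequently,

$$N_n\le J(v)+(n-P(v))_+.\tag{A.1}$$

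Put $S=\sum_k\xi_k$. The measure $\sum_k\xi_k(Q_k-\mu)$ has total mass zero, and its negative part is $(S-G_K)_+\mu$. Hence

$$K\Delta=\int(S-G_K)_+\,d\mu,\qquad\Lambda(K)\le K\Delta+(K-S)_+.\tag{A.2}$$

Take $n=v=K$. Both $S$ and $P(K)$ have mean and variance $K$, so $(K-S)_+$ and $(K-P(K))_+$ each have mean at most $\sqrt K/2$. This proves the first claim.

By the standard Poisson and gamma tail bounds [4, Chapter 2], each of

$$J(K)\le\Lambda(K)+\sqrt{2Kx}+x/3,\qquad K-S\le\sqrt{2Kx},\qquad K-P(K)\le\sqrt{2Kx}$$

fails with probability at most $e^{-x}$. For $x\le K$, the second claim follows because $3\sqrt2+1/3<5$. For $x>K$, it follows from $N_K\le K$. □

### A.2 Generalization bounds

*Proof of Theorem 3.3.* Fix one subsequence. Let $\Phi$ be its uniform gap, and let $\Phi^*$ be the gap of the coupled i.i.d. sample. The two samples share $K-N_K$ points, so

$$|\Phi-\Phi^*|\le N_K/K.$$

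For $a=1$, taking expectations proves (3.2).

McDiarmid's inequality gives $\Phi^*\le E_K+\sqrt{x/(2K)}$ with probability at least $1-e^{-x}$. By Theorem 3.2, the variable

$$W=\frac{\sqrt K}6\,(\Phi-E_K-\Delta)$$

therefore satisfies $\mathbb P(W>\sqrt x)\le4e^{-x}$ for all $x>0$. It follows that

$$\mathbb Ee^{W_+^2/2}\le2+\int_2^\infty4u^{-2}du=4.$$

The function $y\mapsto e^{y_+^2/2}$ is convex and nondecreasing. Jensen's inequality in $\xi$ lets us replace $\Delta$ by $\hat\rho$. Moreover, $\Phi_T$ is at most the average of the gaps of the $a$ subsequences. A second use of Jensen's inequality gives

$$\mathbb E\exp\Big(\frac K{72}(\Phi_T-E_K-\hat\rho_a)_+^2\Big)\le4.$$

Markov's inequality and $\sqrt{72}<9$ complete the proof. □

### A.3 Stationary sequences

All subsequences have the same law. We fix one and relabel it $(Z_k)_{k\in\mathbb Z}$. Inner products and the norm $\|\cdot\|_2$ are those of $L^2(\mu)$. By the definition of $\beta$,

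$$\mathbb E\|\operatorname{Law}(Z_k\mid\mathcal F_{k-m})-\mu\|\le\beta(ma).\tag{A.3}$$

Since $\mathbb E\xi_k=1$ and $\mathbb E\xi_k^2=2$, square-integrable random functions $u_k$ independent of $\xi$ satisfy

$$\mathbb E\Big\|\sum_k\xi_ku_k\Big\|_2^2=2\sum_{j\le k}\mathbb E\langle u_j,u_k\rangle.\tag{A.4}$$

*Proof of Proposition 3.5.* Part 1 follows from the triangle inequality and (A.3).

For part 2, let $\tilde g_k=\min(g_k,L)$. For $j\le k$, the function $\tilde g_j$ is $\mathcal F_{j-1}$-measurable, so (A.3) gives

$$\mathbb E\langle\tilde g_j,\tilde g_k\rangle\le\mathbb E\tilde g_j(Z_k)\le1-e_L+L\beta((k-j+1)a).$$

Hence $\mathbb E\langle1-\tilde g_j,1-\tilde g_k\rangle\le e_L+L\beta((k-j+1)a)$. By (A.2), $K\Delta\le\|\sum_k\xi_k(1-\tilde g_k)\|_2$. Now (A.4) yields

$$K^2\rho_a^2\le K(K+1)e_L+2KL\sum_{m=1}^K\beta(ma).$$

For part 3, choose the densities $g_k$ as shifts of one measurable function of the past. Since $\mathbb EQ_k=\mu$, the function $\bar g=\mathbb Eg_k$ is at most one $\mu$-almost everywhere. For almost every $z$, the sequence $\xi_k(1-g_k(z))$ is stationary and ergodic, with mean absolute value at most two. Its averages converge in $L^1$ to $1-\bar g(z)$. By (A.2) and dominated convergence in $z$,

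$$\rho_a\to\int(1-\bar g)\,d\mu=e_\infty.$$

For part 4, we may assume $\Gamma<\infty$, so that there are no singular parts. For $j\le k$, the function $\mathbb E[g_k\mid\mathcal F_{j-1}]$ is the density of $Z_k$ given $\mathcal F_{j-1}$. Conditioning and the Cauchy–Schwarz inequality give $\mathbb E\langle g_j-1,g_k-1\rangle\le\chi_1\chi_{k-j+1}$. By (A.4),

$$\mathbb E\|G_K-S\|_2^2\le2K\Gamma.\tag{A.5}$$

The claim follows from $K\Delta\le\frac12\|G_K-S\|_2$. □

*Proof of Proposition 3.6.* We have $\int(G_K-S)\,d\mu=0$, so (A.5) gives $\mathbb E\|G_K-K\|_2^2\le K+2K\Gamma$. Use (A.1) with $v=(K+n)/2$, together with the inequality $(x-y)_+\le x^2/(4y)$ for $y=(K-n)/2$. This gives

$$\mathbb EN_n\le\frac{\mathbb E\|G_K-K\|_2^2+\operatorname{Var}P(v)}{2(K-n)}\le\frac{K(1+\Gamma)}{K-n}.$$

For $n=\lfloor K/2\rfloor$, Markov's inequality gives $N_n\le2(1+\Gamma)/\delta$ with probability at least $1-\delta$. Every vote has at most $T\hat R_\theta(F)+N_n$ margin errors on $Z_1^*,\dots,Z_n^*$. Substituting this into the i.i.d. bound finishes the proof. □

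*Proof of Proposition 3.7.* In part 1, the singular parts of the transition laws are carried by a set $D\subset\mathcal Z^2$ with

$$(\mu\otimes\mu)(D)=0,\qquad\mathbb P((Z_{k-1},Z_k)\in D)=e_\infty.$$

Almost surely, no two entries of an i.i.d. sample form a pair in $D$. Whenever $(Z_{k-1},Z_k)\in D$, one of these two observations must therefore be unmatched. Each observation lies in at most two of the $K-1$ consecutive pairs, which proves the bound.

For part 2, take the symmetric chain on $\{-1,1\}$ with correlation $\phi\in(0,1)$. Then $\chi_m=\phi^m$, and $\Gamma=\phi^2/(1-\phi)$ takes every positive value. Let the losses be the indicators of the two states, so that $\Phi_T=|\sum_tZ_t|/(2T)$. The central limit theorem, with bounded second moments, gives

$$\sqrt T\,\mathbb E\Phi_T\to\sqrt{\frac{1+\phi}{2\pi(1-\phi)}}\ge\sqrt{\frac\Gamma\pi},\qquad\sqrt T\,E_T\to\frac1{\sqrt{2\pi}}.\qquad\square$$

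### A.4 Locally stationary sequences

Total variation does not increase under $\varphi$, so it suffices to bound the coefficients of the sequence $(V_t)$. By Cauchy–Schwarz, $\|\psi\|_1\le C\|\psi\|_w$. The next lemma resamples one innovation at a time, as in Wu's functional dependence measure [20].

**Lemma A.2.** *Let $U_k=m_{t_k}+\sum_jA'_k(j)\varepsilon_{t_k-j}$ for $K$ distinct times $t_k$, with $|m_{t_k}|\le B$, $\|A_k'(j)\|_{\rm op}\le b_j$ and (L3). Let $\psi_k$ be deterministic functions with $\|\psi_k\|_w+\|\nabla\psi_k\|_w\le D$, and put $\zeta_k=\psi_k(\cdot-U_k)$. Then*

$$\mathbb E\|\zeta_k\|_w^2\le CD^2,\qquad\mathbb E\Big\|\sum_k(\zeta_k-\mathbb E\zeta_k)\Big\|_w^2\le CD^2K.$$

*Proof.* Minkowski's inequality gives $\mathbb E|U_k|^{q+3}\le C$. Translation by $u$ multiplies $\|\cdot\|_w$ by at most $(1+|u|)^{(q+1)/2}$, which proves the first claim. Integrating the gradient along a segment gives

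$$\|\psi_k(\cdot-u)-\psi_k(\cdot-u')\|_w\le D\,|u-u'|\,(1+|u|+|u'|)^{(q+1)/2}.$$

Let $\zeta_k^{(s)}$ be obtained by replacing $\varepsilon_s$ with an independent copy. Hölder's inequality, with exponents $(q+3)/2$ and $(q+3)/(q+1)$, yields

$$\mathbb E\|\zeta_k-\zeta_k^{(s)}\|_w^2\le CD^2b_{t_k-s}^2.$$

Apply the Efron–Stein inequality at each $v\in\mathbb R^q$ and integrate against the weight. The second quantity in the lemma is then at most

$$CD^2\sum_s\Big(\sum_kb_{t_k-s}\Big)^2\le CD^2K\Big(\sum_jb_j\Big)^2.\qquad\square$$

*Proof of Theorem 4.1(i).* Take $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$ and $U_t=V_t-A_t(0)\varepsilon_t$. The predictive density of $V_t$ is $\pi_t=\psi_t(\cdot-U_t)$. The average marginal density is $\bar\pi=\frac1T\sum_t\mathbb E\pi_t$. Write

$$\sum_t\xi_t(\pi_t-\bar\pi)=\sum_t(\xi_t-1)(\pi_t-\bar\pi)+\sum_t(\pi_t-\mathbb E\pi_t).\tag{A.6}$$

The first sum on the right has orthogonal terms. By Lemma A.2, both sums have expected squared $\|\cdot\|_w$ norm at most $CT$. Hence $\rho_1\le C/\sqrt T$.

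For (4.1), let $c_s=\sum_{t=1}^Tb_{t-s}$. Then $\max_sc_s\le C$ and $\sum_sc_s^2\le CT$. Since $\|\nabla\psi_t\|_1\le C$, changing $\varepsilon_s$ to $\varepsilon_s'$ changes $T\hat\rho_1$ by at most $Cc_s|\varepsilon_s-\varepsilon_s'|$.

Reveal the innovations in the order $s=T,T-1,\dots$. The increments of the Doob martingale of $T\hat\rho_1$ are bounded by $Cc_s(|\varepsilon_s|+\mathbb E|\varepsilon_s|)$. They are thus conditionally sub-exponential with parameters $Cc_s$. Bernstein's inequality gives, with probability at least $1-e^{-x}$,

$$T\hat\rho_1\le C\big(\sqrt T+\sqrt{Tx}+x\big).$$

Since $\hat\rho_1\le1$, this implies $\hat\rho_1\le C\sqrt{(1+x)/T}$. Theorem 3.3 completes the proof. □

*Proof of Theorem 4.1(ii).* Choose $a$ so that $\sum_{|i-j|\ge a}b_ib_j\le1/(2B)$. Fix a subsequence, relabel it $V_1,\dots,V_K$, and write it as $m+\mathbf A\varepsilon$. Take $\mathcal F_k=\sigma(V_1,\dots,V_k)$.

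*Step 1: moving one observation.* The diagonal blocks of $\Sigma=\mathbf A\mathbf A^\top$ have inverses of norm at most $B$. In each block column, the norms of the off-diagonal blocks sum to at most $1/(2B)$. By a Neumann series, $\Sigma^{-1}$ has operator norm at most $2B$ for the norm $\sum_k|x_k|$.

Given $y\in\mathbb R^q$, let $y^{(k)}$ have $y$ in block $k$ and zeros elsewhere, and put $u=\mathbf A^\top\Sigma^{-1}y^{(k)}$. Then $\sum_s|u_s|\le C|y|$. Adding $u$ to the innovations adds $y$ to $V_k$ and leaves the rest of the subsequence unchanged.

*Step 2: smoothness of the predictive laws.* Let $\tau_u$ denote translation of measures by $u$, and let $\mathbf P$ be the joint law of the innovations. Every partial derivative of order $r$ of a finite product of innovation densities has $L^1$ norm at most $B^r$. For finitely supported $u$, it follows that

$$\|(1-\tau_u)^r\mathbf P\|_1\le C\Big(\sum_s|u_s|\Big)^r.$$

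The estimate extends to summable $u$ by truncation, since subadditivity over coordinates gives $\|\tau_u\mathbf P-\tau_{u'}\mathbf P\|_1\le C\sum_s|u_s-u'_s|$. Take $u$ from Step 1, push forward to $(V_1,\dots,V_k)$, and disintegrate over the first $k-1$ coordinates. We obtain

$$\mathbb E\|(1-\tau_y)^rQ_k\|_1\le C|y|^r.\tag{A.7}$$

Let $\gamma_\lambda$ be the $N(0,\lambda^2I)$ density. For $0<\lambda\le1$, define

$$\kappa=\sum_{i=1}^r(-1)^{i+1}\binom ri\gamma_{i\lambda}.$$

Averaging (A.7) over $y\sim\gamma_\lambda$ gives

$$\mathbb E\|Q_k-Q_k*\kappa\|_1\le C\lambda^r.\tag{A.8}$$

By Jensen's inequality, the marginal laws satisfy the same bound. By scaling,

$$\|\kappa\|_w+\|\nabla\kappa\|_w\le C\lambda^{-q/2-1},\qquad\|\nabla\kappa\|_1\le C/\lambda.$$

*Step 3: averaging.* Put $\zeta_k=\kappa(\cdot-V_k)$ and $\pi_k=Q_k*\kappa=\mathbb E[\zeta_k\mid\mathcal F_{k-1}]$. Use the decomposition (A.6) with $\bar\pi=\frac1K\sum_k\mathbb E\pi_k$, and split its last sum as

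$$\sum_k(\pi_k-\zeta_k)+\sum_k(\zeta_k-\mathbb E\zeta_k).$$

The first of these sums consists of martingale differences. Orthogonality and Lemma A.2 therefore give

$$\mathbb E\Big\|\frac1K\sum_k\xi_k(\pi_k-\bar\pi)\Big\|_1\le CK^{-1/2}\lambda^{-q/2-1}.$$

By (L2), the smoothed marginal laws at times less than $a$ apart differ by at most $C/(T\lambda)$ in $\|\cdot\|_1$. Hence $\bar\pi$ is within this distance of the smoothed average law of the whole sample. Together with (A.8), this yields

$$\rho_a\le C\big(\lambda^r+K^{-1/2}\lambda^{-q/2-1}+(T\lambda)^{-1}\big).$$

Choosing $\lambda=K^{-1/(2r+q+2)}$ proves the claim. □
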